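\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{An elementary proof of the sum-rate trade-off in the Gaussian lossy Gray-Wyner network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Gray-Wyner network for two jointly Gaussian sources of equal variance, reconstructed to the same mean-squared error. Sula and Gastpar determined the least common rate for a given sum of the private rates. We give a short, self-contained proof of their theorem. Conditionally on the auxiliary random variable, each source is sent to a Gaussian by a monotone map. If the two images are strongly correlated, the converse follows from data processing. If they are not, it follows from a substitution in one integral. The proof needs no Gaussian optimality theorem beyond the maximum entropy bound, no limiting argument and no Lagrange multiplier.
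\end{abstract}
\begin{IEEEkeywords}
Gray-Wyner network, Gaussian optimality, monotone transport.
\end{IEEEkeywords}

\section{Introduction}
Gray and Wyner~\cite{GW} asked how a pair of dependent sources should be described to two decoders that share one message and receive one private message each. They expressed the answer as an optimization over an auxiliary random variable $W$. For Gaussian sources and mean-squared error, the optimization is easy to evaluate when $W$ is jointly Gaussian with the sources. The difficulty is to exclude every other $W$.

Sula and Gastpar~\cite{SG20,SG22} did so for equal variances, equal distortions and a constraint on the private sum-rate. They pass to a Lagrangian, show by weak compactness that a minimizer exists, and appeal to an extremal inequality of Nair~\cite{Nair}, which rests on the doubling argument of~\cite{GN}. They then optimize over covariance matrices and over the multiplier. The same route gives a lower bound for non-Gaussian sources~\cite{SGShannon}. Yu~\cite{Yu} obtained the whole Gaussian region, with separate rates and distortions, by combining an auxiliary measure with the Gaussian hypercontractivity theorem~\cite{Nelson}. (He credits an earlier derivation of that region to his reference~22, which we have not consulted.) The converses of Sula and Gastpar and of Yu thus both import a sharp Gaussian inequality that has a substantial proof of its own.

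The contribution of this paper is a proof of the theorem of~\cite{SG20} from textbook facts alone. Its tools are a monotone map to a Gaussian and the arithmetic-geometric mean inequality applied to a Jacobian. We take these from Barthe's proof of the Brascamp-Lieb inequality~\cite{Barthe} and Rioul's proof of the entropy power inequality~\cite{Rioul}; see also Courtade~\cite{Courtade}. What we add is a choice of coordinates: the \emph{sum of the transformed sources} is paired with the \emph{difference of the original sources}. This gives an entropy bound that increases with the covariance of the transformed sources. Data processing gives one that decreases with its magnitude, and the smaller of the two always suffices.

\section{The Gray-Wyner Network}
An encoder observes independent copies of $(X,Y)$. It sends a message of rate $R_c$ to both decoders, and messages of rates $R_{u,x}$ and $R_{u,y}$ to the decoders of $X$ and of $Y$, respectively. By~\cite[Theorem~8]{GW}, the rate region for given distortion levels is the closure of the set of triples satisfying
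\begin{gather*}
R_c\ge I(X,Y;W),\\
R_{u,x}\ge I(X;\hat X|W),\qquad R_{u,y}\ge I(Y;\hat Y|W)
\end{gather*}
for some $(W,\hat X,\hat Y)$ whose reconstructions $\hat X,\hat Y$ meet those levels. This coding theorem motivates Definition~\ref{def} below and is not used in the proof.

\subsection{Notation}
Logarithms are natural, and $\log^+t=\max(\log t,0)$. The density and the distribution function of $\mathcal N(0,v)$ are $\varphi_v$ and $\Phi_v$. The alphabet of $W$ is arbitrary. We use the chain rule, data processing, the fact that conditioning reduces entropy, and the Gaussian maximum entropy bound~\cite{CT}. We also use Gibbs' inequality: if $q_w\ge0$ and $\iint q_w(x,y)\,dx\,dy\le1$ for every $w$, then
\begin{equation}\label{gibbs}
h(X,Y|W)\le-\E[\log q_W(X,Y)]
\end{equation}
whenever both sides are finite. It follows from $\log t\le t-1$ with $t=q_W(X,Y)/p(X,Y|W)$.

\section{The Gaussian lossy Gray-Wyner Network}
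The quantity studied in~\cite{SG20} is the least common rate at distortion $\Delta$ and private sum-rate $\alpha$.

\begin{definition}\label{def}
For $\Delta,\alpha\ge0$, let
\begin{equation*}
\mathrm R_{\Delta,\alpha}(X,Y)=\inf I(X,Y;W),
\end{equation*}
where the infimum is over all $(W,\hat X,\hat Y)$, jointly distributed with $(X,Y)$, that satisfy
\begin{gather}
I(X;\hat X|W)+I(Y;\hat Y|W)\le\alpha,\label{rate}\\
\E[(X-\hat X)^2]\le\Delta,\qquad \E[(Y-\hat Y)^2]\le\Delta.\label{dist}
\end{gather}
\end{definition}

\begin{theorem}[Sula and Gastpar~{\cite[Theorem~1]{SG20}}]\label{main}
Let $(X,Y)$ be a centered Gaussian pair with common variance $\sigma^2>0$ and correlation coefficient $\rho\in[-1,1]$. Let $\Delta>0$ and $\alpha\ge0$, and put $\delta=\Delta e^{\alpha}/\sigma^2$. Then
\begin{align}
&\mathrm R_{\Delta,\alpha}(X,Y)\nonumber\\
&\quad=\begin{cases}
\dfrac12\log^+\dfrac{1+|\rho|}{2\delta+|\rho|-1}, & \text{if } 1-|\rho|\le\delta\le1,\\[2.5ex]
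\dfrac12\log^+\dfrac{1-\rho^2}{\delta^2}, & \text{if } \delta\le1-|\rho|.
\end{cases}\label{formula}
\end{align}
In both cases the infimum is attained by a triple $(W,\hat X,\hat Y)$ that is jointly Gaussian with $(X,Y)$.
\end{theorem}
Section~\ref{sec-proof} contains the proof.

\begin{remark}
In~\cite{SG20} the formula is printed with $\rho$ in place of $|\rho|$, and should be read for $\rho\ge0$. The absolute value is needed in general, because replacing $(Y,\hat Y)$ by $(-Y,-\hat Y)$ leaves the problem unchanged.
\end{remark}

\begin{remark}
Since $\mathrm R_{\Delta,\alpha}$ is nonnegative and nonincreasing in $\Delta$, the theorem also gives the value $0$ for $\delta>1$ and the value $+\infty$ for $\Delta=0$.
\end{remark}

\section{Proof of Theorem~\ref{main}}\label{sec-proof}

\subsection{Preliminary Results for the Proof of Theorem~\ref{main}}
The converse rests on one lemma.

\begin{lemma}\label{key}
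Let $(X,Y)$ have a conditional density $p(x,y|w)$ on $\mathbb R^2$ given $W$, with $h(X|W)$, $h(Y|W)$ and $h(X,Y|W)$ finite. Let $\delta,\tau>0$ satisfy $\E[(X-Y)^2]=2\tau$ and
\begin{equation}\label{hyp}
h(X|W)+h(Y|W)\le\log(2\pi e\delta).
\end{equation}
Then, with $\kappa=\max(\delta-\tau,0)$,
\begin{equation}\label{concl}
h(X,Y|W)\le\tfrac12\log\big((2\pi e)^2(\delta^2-\kappa^2)\big).
\end{equation}
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}
In the range needed here, the inequality is implicit in~\cite{SG20,SGShannon}. Our contribution is its proof.

By scaling and a change of sign, we may assume in Theorem~\ref{main} that $\sigma^2=1$ and $0\le\rho\le1$. Then $\delta=\Delta e^\alpha\in(0,1]$. Put
\begin{equation*}
\tau=1-\rho,\qquad \kappa=\max(\delta-\tau,0).
\end{equation*}
The difference $\delta^2-\kappa^2$ equals $(1-\rho)(2\delta+\rho-1)$ if $\delta\ge\tau$, and $\delta^2$ if $\delta\le\tau$. Each argument of $\log^+$ in~\eqref{formula} is at least one in its range. Hence the right side of~\eqref{formula} is
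\begin{equation}\label{target}
R^*=\begin{cases}
\dfrac12\log\dfrac{1-\rho^2}{\delta^2-\kappa^2}, & \text{if }\rho<1,\\[2.5ex]
\dfrac12\log\dfrac1\delta, & \text{if }\rho=1.
\end{cases}
\end{equation}

\subsection{Lower Bound}
Let $(W,\hat X,\hat Y)$ satisfy~\eqref{rate} and~\eqref{dist}. We may assume that $I(X,Y;W)<\infty$. We first remove the reconstructions, as in~\cite{SGShannon,Yu}:
\begin{equation*}
I(X;W)+I(X;\hat X|W)\ge I(X;\hat X)\ge\tfrac12\log(1/\Delta),
\end{equation*}
where the first step holds because the left side is $I(X;W,\hat X)$, and the second because $h(X|\hat X)\le h(X-\hat X)\le\frac12\log(2\pi e\Delta)$. Adding the same bound for $Y$ and using~\eqref{rate}, we get
\begin{equation}\label{marg}
I(X;W)+I(Y;W)\ge\log(1/\delta).
\end{equation}
If $\rho=1$, then $X=Y$, and~\eqref{marg} already says that $I(X,Y;W)\ge R^*$.

Let $\rho<1$. Since $I(X,Y;W)$ is finite, $(X,Y)$ has a conditional density given $W$, and the three entropies in Lemma~\ref{key} are finite. Inequality~\eqref{marg} is the same as~\eqref{hyp}, and $\E[(X-Y)^2]=2\tau$. As $h(X,Y)=\frac12\log((2\pi e)^2(1-\rho^2))$, the lemma gives
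\begin{equation*}
I(X,Y;W)=h(X,Y)-h(X,Y|W)\ge R^*.
\end{equation*}

\subsection{Upper Bound}
That Gaussian auxiliaries attain $R^*$ is known~\cite[Theorem~4.3]{Veld}. We include the calculation. Let $W=(W_1,W_2)$ and $(X',Y')$ be independent centered Gaussian pairs with covariance matrices
\begin{equation*}
\begin{pmatrix}1-\delta&\rho-\kappa\\ \rho-\kappa&1-\delta\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}\delta&\kappa\\ \kappa&\delta\end{pmatrix},
\end{equation*}
respectively. These are positive semidefinite, since $\rho-\kappa=\min(1-\delta,\rho)\ge0$ and $0\le\kappa\le\delta$. The pair $(X,Y)=W+(X',Y')$ has the required law, and $I(X,Y;W)=R^*$ in both cases of~\eqref{target}.

Put $\beta=1-e^{-\alpha}$. Take $N_1,N_2\sim\mathcal N(0,\beta\Delta)$, independent of each other and of $(W,X',Y')$, and set
\begin{equation*}
\hat X=W_1+\beta X'+N_1,\qquad \hat Y=W_2+\beta Y'+N_2.
\end{equation*}
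Then
\begin{align*}
\E[(X-\hat X)^2]&=e^{-2\alpha}\delta+\beta\Delta=\Delta,\\
I(X;\hat X|W)&=\tfrac12\log(1+\beta\delta/\Delta)=\alpha/2,
\end{align*}
and likewise for $Y$. Thus~\eqref{rate} and~\eqref{dist} hold, and Theorem~\ref{main} is proved.

\section{Conclusion and Discussion}
For jointly Gaussian sources with equal variances and equal mean-squared error levels, the trade-off between the common rate and the private sum-rate follows from two elementary entropy bounds, \eqref{first} and~\eqref{second} below. They apply directly to every admissible $W$ of finite rate, so the existence and the form of a minimizer never have to be discussed. We have not treated separate constraints on the two private rates, for which we refer to~\cite{Yu}.

\appendix[Proof of Lemma~\ref{key}]

\subsection{Making each source Gaussian}
Define the nondecreasing maps
\begin{align*}
f_w(x)&=\Phi_\delta^{-1}\big(\Pr[X\le x\mid W=w]\big),\\
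g_w(y)&=\Phi_\delta^{-1}\big(\Pr[Y\le y\mid W=w]\big),
\end{align*}
and put
\begin{equation*}
U=f_W(X),\qquad V=g_W(Y),\qquad c=\E[UV].
\end{equation*}
The conditional distribution functions are continuous, so each of $U$ and $V$ has law $\mathcal N(0,\delta)$ given $W$. The pair $(U,V)$ need not be jointly Gaussian.

Each map is finite on an open interval of conditional probability one. Almost everywhere on these intervals,
\begin{equation*}
f_w'(x)=\frac{p(x|w)}{\varphi_\delta(f_w(x))},\qquad
g_w'(y)=\frac{p(y|w)}{\varphi_\delta(g_w(y))}.
\end{equation*}
Taking logarithms and expectations, and then using~\eqref{hyp}, we obtain
\begin{align}
&\E\big[\log\big(f_W'(X)\,g_W'(Y)\big)\big]\nonumber\\
&\qquad=\log(2\pi e\delta)-h(X|W)-h(Y|W)\ge0.\label{jac}
\end{align}

\subsection{The case $|c|\ge\kappa$}
For any value of $c$,
\begin{align}
h(X,Y|W)&=h(X|W)+h(Y|W)-I(X;Y|W)\nonumber\\
&\le h(U|W)+h(V|W)-I(U;V|W)\label{dp}\\
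&=h(U,V|W)\nonumber\\
&\le\tfrac12\log\big((2\pi e)^2(\delta^2-c^2)\big),\label{first}
\end{align}
where~\eqref{dp} follows from~\eqref{hyp} and data processing, and~\eqref{first} from dropping the conditioning and applying the maximum entropy bound. The left side is finite, so $|c|<\delta$. If $|c|\ge\kappa$, then~\eqref{first} implies~\eqref{concl}.

\subsection{The case $|c|<\kappa$}
Here we work in the coordinates $(U+V,\,X-Y)$. Let $s=\E[(U+V)^2]=2(\delta+c)>0$. Define
\begin{equation*}
q_w(x,y)=2\sqrt{f_w'(x)g_w'(y)}\;\varphi_s\big(f_w(x)+g_w(y)\big)\,\varphi_{2\tau}(x-y)
\end{equation*}
where both maps are finite, and $q_w=0$ elsewhere.

Fix $w$ and $z$. For almost every $x$ in the interval on which $f_w(x)$ and $g_w(x-z)$ are both finite, the inequality $2\sqrt{ab}\le a+b$ gives
\begin{equation*}
q_w(x,x-z)\le\varphi_{2\tau}(z)\,\frac{d}{dx}\Phi_s\big(f_w(x)+g_w(x-z)\big).
\end{equation*}
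The function being differentiated is nondecreasing with values in $[0,1]$, so its derivative has integral at most one. Integrating over $x$ and then over $z$ shows that $\iint q_w\le1$. Therefore
\begin{align}
h(X,Y|W)&\le-\E[\log q_W(X,Y)]\label{usegibbs}\\
&=\tfrac12\log(2\pi es)+\tfrac12\log(4\pi e\tau)-\log2\nonumber\\
&\qquad-\tfrac12\E\big[\log\big(f_W'(X)\,g_W'(Y)\big)\big]\label{moments}\\
&\le\tfrac12\log\big((2\pi e)^2\,\tau(\delta+c)\big),\label{second}
\end{align}
where~\eqref{usegibbs} is~\eqref{gibbs}; \eqref{moments} uses $\E[(U+V)^2]=s$ and $\E[(X-Y)^2]=2\tau$; and~\eqref{second} follows from~\eqref{jac}.

Finally, $|c|<\kappa$ forces $\kappa>0$, so that $\tau=\delta-\kappa$ and
\begin{equation*}
\tau(\delta+c)\le(\delta-\kappa)(\delta+\kappa)=\delta^2-\kappa^2.
\end{equation*}
Hence~\eqref{second} implies~\eqref{concl}, and the lemma is proved.

\end{document}
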